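# Stable Equilibria of Adversarial Area Coverage under Concentrated Risk: A Population Bound and the Critical Gain Ratio 2/d

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the zero-sum coverage game in which $M$ ordinary agents run Lloyd's algorithm against $N$ adversaries that carry Gaussian risk densities of width $\sigma$. The workspace is a fixed convex body in $\mathbb R^d$, the populations are fixed, the gain ratio $\gamma$ is bounded away from zero, and $\sigma$ is sufficiently small. We prove that, however large $\gamma$ is, a spectrally stable equilibrium has at most $M$ adversaries outside a boundary layer of width $3\sigma\sqrt{\log(1/\sigma)}$. It has none if $\gamma$ is below $2/d$ by a fixed margin. Both bounds are sharp: for $N=M$ and $\gamma$ above $2/d$ by a fixed margin, such equilibria exist near densest packings of $M$ equal balls. For $M\ge2$ in a planar workspace with $C^2$ boundary of positive curvature, there is no local Nash equilibrium, and the critical gain ratio for $N=M$ tends to $1$. In a disc, two agents facing four adversaries have no stable equilibrium however large the gain, and almost no trajectory converges.

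## 1 Introduction

Mobile sensors are commonly deployed by steering each one toward the risk-weighted centroid of its Voronoi cell. This is Lloyd's algorithm [2]. For a static risk density, it drives the team to the set of centroidal Voronoi configurations [3, 4]. In surveillance and defense, however, the risk comes from opponents who react to the deployment.

Zheng, Pirani and Spinello [1] modeled this situation as a zero-sum game, in which adversaries generate the risk and ascend the metric that the ordinary agents descend. For one agent and one adversary on an interval, they found a Hopf bifurcation in the ratio of the two control gains. They observed a similar transition numerically in a square. For general populations, the first version of [1] gives a gain condition that depends on the current state. The revised version leaves open how the stabilizing ratio depends on the population sizes and positions.

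The general theory of gradient descent-ascent does not decide this question. A strict local minimax point is stabilized by a large enough separation of timescales [5, 6], and the required ratio can be bounded through a condition number [7]. These results start from a suitable stationary point. They do not say whether the coverage game has one, or where it lies.

We analyze the stable equilibria of the full system when the risk is concentrated. Our contributions, all for small $\sigma$ and gain ratios bounded away from zero, are the following.

- **Gain cannot compensate for numbers.** In every convex workspace, a stable equilibrium has at most $M$ adversaries away from the boundary, uniformly in the gain. Holding even one there requires $\gamma\ge2/d-o(1)$ (Theorem 1).
- **Both bounds are attained.** For $N=M$, any fixed margin above $2/d$ gives stable equilibria near locally densest ball packings. The equilibrium set attracts a neighborhood that does not shrink with $\sigma$ (Theorem 2). This also solves the maximin problem asymptotically when $N=M$ (Corollary 1).
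- **Stable equilibria can be absent altogether.** For $M\ge2$ on an interval, or in a planar workspace with $C^2$ boundary of positive curvature, there is no local Nash equilibrium, and no stable equilibrium below $2/d-o(1)$ (Theorem 3). For two agents against four adversaries in a disc, raising the gain never produces one (Theorem 4).

The starting point is a dilation identity of Derrick–Pohozaev type. It uses the classical fact that a Gaussian posterior mean is the gradient of a convex function [8]. A related monotonicity, for entropies of Gaussian mixtures, is proved in [9]. The reduction to packings follows a strategy of Gui and Wei for spike solutions of elliptic equations [10]. Our Lyapunov function is of the value-plus-gap type used in minimax optimization [11].

The smallness condition on $\sigma$ is not explicit. For $N<M$ we prove necessary conditions only.

## 2 Problem Formulation

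Let $\Omega\subset\mathbb R^d$ be compact and convex with inradius $a>0$, and place the origin at the center of a largest inscribed ball. The ordinary agents are at $P=(p_1,\dots,p_M)$ and the adversaries at $S=(s_1,\dots,s_N)$. From now on, "agent" means ordinary agent. Let $\mathcal V_i\subset\Omega$ be the Voronoi cell of $p_i$, let $F_{ik}=\mathcal V_i\cap\mathcal V_k$, and let $F$ be the union of these faces.

Let $\phi$ be the density of $\mathcal N(0,\sigma^2I)$. Set $\phi_j=\phi(\cdot-s_j)$, $\bar\phi=\sum_j\phi_j$, and

$$D(q)=\min_i|q-p_i|^2,\qquad U(s)=\int_\Omega D(q)\phi(q-s)\,dq,\qquad U_j=U(s_j).$$

The agents minimize, and the adversaries maximize, the payoff $\mathcal H=\sum_jU_j$. With time scaled by the adversaries' gain, the closed loop of [1] is

$$\dot p_i=\gamma(c_i^p-p_i),\qquad \dot s_j=c_j^s-s_j, \tag{1}$$

where

$$m_i=\int_{\mathcal V_i}\bar\phi,\qquad c_i^p=\frac1{m_i}\int_{\mathcal V_i}q\,\bar\phi,\qquad c_j^s=\frac1{U_j}\int_\Omega q\,D\,\phi_j .$$

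The state space $\mathcal X$ consists of the configurations in $\operatorname{int}\Omega$ with distinct $p_i$.

An equilibrium is called **stable** if its Jacobian has no eigenvalue with positive real part. Every Lyapunov stable equilibrium has this property. An adversary is called **interior** if its distance from $\partial\Omega$ exceeds $3\sigma\sqrt{\log(1/\sigma)}$.

The theorems and the corollary are stated in these units. Everywhere else, lengths are measured in units of $\sigma$. Then $\phi$ is the standard Gaussian, the workspace is $\Omega_L=L\Omega$ with $L=1/\sigma$, and the payoff is $H=\mathcal H/\sigma^2$. System (1) becomes

$$\dot p_i=-\frac{\gamma}{2m_i}\nabla_{p_i}H,\qquad \dot s_j=\frac1{U_j}\nabla_{s_j}H. \tag{2}$$

Positive constants $c,C$ do not depend on $L\ge1$, on $\gamma$, or on the state. Integrals over hypersurfaces use surface measure, and $\nu$ denotes the outer normal. We write $r_j=\min_i|s_j-p_i|$ and $\delta_j=\operatorname{dist}(s_j,\partial\Omega_L)$.

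We use four estimates. First, by convexity, $B(s_j,1)\cap\Omega_L$ has volume at least $c$. A fixed fraction of this set lies at distance at least $c(1+r_j)$ from the agents. Thus

$$\int_{\Omega_L}\phi_j\ge c,\qquad U_j\ge c(1+r_j^2),\qquad \big|\sqrt{D(q)}-r_j\big|\le|q-s_j|. \tag{3}$$

Second, if $\Sigma$ is a hyperplane or the boundary of a convex body, its area in a ball of radius $R$ is at most $CR^{d-1}$. Hence

$$\int_{\Sigma\setminus B(s_j,R)}(1+|q-s_j|)^2\phi_j\le Ce^{-R^2/4}. \tag{4}$$

Third, one-dimensional marginals of $\bar\phi$ are bounded by $N$. So if $h$ is affine, $|\nabla h|=1$ and $h\ge0$ on $\mathcal V_i$, then

$$h(c_i^p)\ge m_i/(2N). \tag{5}$$

Fourth, the Gaussian isoperimetric inequality remains valid for a Gaussian conditioned on a convex set [13, 14]. Let $\Omega'$ be $\Omega_L$ or $\mathbb R^d$, let $Y$ be a union of cells, and let $\tau$ be the smaller of the $\phi_j$-masses of $Y$ and $\Omega'\setminus Y$. Together with (3), that inequality gives

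$$\int_{\partial Y\cap\operatorname{int}\Omega'}\phi_j\ge c\,\tau\sqrt{\log(1/\tau)}. \tag{6}$$

## 3 Closed-Loop Dynamics and Stationary Points

### 3.1 Linearization

The vector field is $C^1$ on $\mathcal X$. As shown in the Appendix, its Jacobian at an equilibrium is similar to

$$J=\begin{bmatrix}A&B\\-B^\top&T\end{bmatrix},\qquad A=\gamma(K-I),\qquad T=\operatorname{diag}(T_j). \tag{7}$$

Here $K\succeq0$, $T_j=\nabla^2U(s_j)/U_j\succeq-I$, and

$$\operatorname{tr}K=\sum_i\sum_{k\ne i}\frac{\int_{F_{ik}}D\bar\phi}{m_i|p_i-p_k|},\qquad B_{ij}=\sqrt{\frac{2\gamma}{m_iU_j}}\int_{\mathcal V_i}(q-p_i)(q-s_j)^\top\phi_j. \tag{8}$$

The next lemma is an inertia count of a kind familiar in indefinite linear algebra [12].

**Lemma 1.** *Let $J$ have the block form (7), with $A$ and $T$ symmetric of sizes $k$ and $l$. Suppose that $J$ has no eigenvalue with positive real part.*

*(a) If $k\ge l$ and $A\succeq-\gamma I$, then $\operatorname{tr}T\le l\gamma$.*

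*(b) The symmetric matrix $\operatorname{diag}(I,-I)J$ has at most $k$ negative eigenvalues. In particular, $\nabla^2H$ has at most $dM$ positive eigenvalues at a stable equilibrium.*

*Proof.* Let $\iota(\lambda)$ be the number of negative eigenvalues of

$$\operatorname{diag}(I,-I)(J-\lambda I)=\begin{bmatrix}A-\lambda I&B\\B^\top&\lambda I-T\end{bmatrix}.$$

It equals $l$ near $-\infty$ and $k$ near $+\infty$. It changes only at real eigenvalues of $J$, and by at most their multiplicity.

Thus $\iota=k$ on $(0,\infty)$, and so $\iota(0)\le k$. At an equilibrium, the matrix for $\lambda=0$ is congruent to $-\nabla^2H$. This proves (b).

Let $\alpha_1\le\dots\le\alpha_k$ be the eigenvalues of $A$. For $\lambda>\alpha_{l+i}$, the upper left block gives $\iota(\lambda)\ge l+i$. So $J$ has at least $i$ real eigenvalues in $(-\infty,\alpha_{l+i}]$, for $1\le i\le k-l$. Its $k-l$ smallest real eigenvalues therefore sum to at most $\alpha_{l+1}+\dots+\alpha_k$. The others have nonpositive real part, so

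$$\operatorname{tr}A+\operatorname{tr}T\le\alpha_{l+1}+\dots+\alpha_k.$$

Hence $\operatorname{tr}T\le-(\alpha_1+\dots+\alpha_l)\le l\gamma$. ∎

**Lemma 2.** *For fixed $\sigma$ and $\gamma$, trajectories remain in $\mathcal X$ for all $t\ge0$. For almost every initial state, the trajectory either fails to converge or converges to a stable equilibrium.*

*Proof.* Centroids lie in the workspace, so distances to supporting hyperplanes decay at most exponentially. Applying (5) to a bisector gives

$$\frac d{dt}|p_i-p_k|\ge\gamma\Big(\frac{m_i+m_k}{2N}-|p_i-p_k|\Big).$$

This proves the first claim.

Suppose a trajectory converges and several agents share a limit. Their total mass is bounded below, so the sum of their mutual distances eventually grows at a positive rate. This is impossible. The vector field is therefore continuous at the limit and vanishes there. Since centroids are interior points, the limit lies in $\mathcal X$.

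For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue outside the closed unit disc form a null set [15]. Apply this to the time-one map. ∎

### 3.2 Equilibria without a Boundary

Define

$$v_j=\sum_i\int_{\mathcal V_i}(q-p_i)\phi_j,\qquad b_j=\int_{\partial\Omega_L}D\phi_j .$$

Integrating by parts in $\nabla U(s_j)$, we can write the equilibrium equations as

$$\int_{\mathcal V_i}(q-p_i)\bar\phi=0,\qquad 2v_j=\int_{\partial\Omega_L}D\phi_j\,\nu. \tag{9}$$

**Proposition 1.** *Let the workspace be $\mathbb R^d$. At every equilibrium, all adversaries occupy one point $s$. Moreover, $\nabla^2U(s)\succ0$ and $\Delta U(s)=2U(s)$.*

*Proof.* Consider

$$\Theta(q)=\frac{\sum_js_j\phi_j(q)}{\bar\phi(q)}=\nabla\log\sum_je^{q\cdot s_j-|s_j|^2/2}.$$

Its derivative is the covariance matrix of the points $s_j$ under the positive weights $\phi_j/\bar\phi$. Therefore $(q-p)\cdot(\Theta(q)-\Theta(p))\ge0$, with equality only if $q-p$ is orthogonal to all differences $s_j-s_k$.

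With no boundary, (9) gives $v_j=0$. Using also the first equation in (9),

$$0=\sum_js_j\cdot v_j=\sum_i\int_{\mathcal V_i}(q-p_i)\cdot\big(\Theta(q)-\Theta(p_i)\big)\bar\phi .$$

So all $s_j$ coincide. Differentiating $\nabla U(s)=\int\nabla D(q)\phi(q-s)\,dq$ and using (9) again,

$$\nabla^2U(s)=2\sum_i\int_{\mathcal V_i}(q-p_i)(q-s)^\top\phi_1=2\sum_i\int_{\mathcal V_i}(q-p_i)(q-p_i)^\top\phi_1 .$$

This matrix is positive definite and has trace $2U(s)$. ∎

## 4 Stable Equilibria and the Critical Gain Ratio

### 4.1 Structure of Stable Equilibria

Fix $\varepsilon>0$. A *stable sequence* is a sequence of stable equilibria with $L\to\infty$ and $\gamma\ge\varepsilon$. The gains may be unbounded. We pass to subsequences freely, so that all masses and distances under discussion converge in $[0,\infty]$. An adversary is **escorted** if $r_j$ stays bounded, and **pinned** if $r_j\to\infty$.

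Since $\nu(q)\cdot q\ge aL$ on $\partial\Omega_L$, we have $\nu(q)\cdot x\ge aL-|q-x|$. Thus (9) and (4) give

$$2v_j\cdot x\ge\tfrac12aL\,b_j-o(1)\qquad\text{whenever }|x-s_j|\le aL/4. \tag{10}$$

**Lemma 3.** *Along a stable sequence, $m_i\ge c$ for all $i$, and $\int_F\sqrt D\,\bar\phi\le C$. The agents are at distance at least $c$ from each other and from $\partial\Omega_L$.*

*Proof.* From $\operatorname{tr}J\le0$ and $T\succeq-I$ we get $\operatorname{tr}K\le dM+dN/\varepsilon$. On $F_{ik}$ we have $\sqrt D\ge|p_i-p_k|/2$. Hence (8) yields

$$\sum_{k\ne i}\int_{F_{ik}}\sqrt D\,\bar\phi\le Cm_i\le CN. \tag{11}$$

Suppose that some masses tend to zero, and let $Y$ be the union of their cells. Each face between $Y$ and its complement belongs to a cell of mass at least $c$. By (5), $\sqrt D\ge c$ on such a face. So (11) gives

$$\int_{\partial Y\cap\operatorname{int}\Omega_L}\bar\phi\le C\int_Y\bar\phi .$$

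But $\int_Y\phi_j\to0$ for every $j$, so (6) forces the ratio of these two integrals to diverge. This contradiction proves $m_i\ge c$. The last claim follows from (5). ∎

**Lemma 4.** *Let $s_j$ be pinned. Then $b_j\asymp r_j$, and eventually $\delta_j\le3\sqrt{\log L}$. There is an index $i(j)$ with $s_j\in\mathcal V_{i(j)}$ and*

$$\int_F\phi_j\le\frac C{r_j},\qquad \int_{\mathbb R^d\setminus\mathcal V_{i(j)}}\phi_j=o(1/r_j),\qquad v_j=s_j-p_{i(j)}+o(1). \tag{12}$$

*The agent $p_{i(j)}$, which we call a **sentinel**, is at diverging distance from $\partial\Omega_L$ and from all other agents.*

*Proof.* On $B(s_j,r_j/2)$ we have $\sqrt D\ge r_j/2$. Lemma 3 and (4) give the first estimate in (12). By (6) in $\Omega_L$, a single cell $\mathcal V_i$ carries all but $o(1/r_j)$ of the $\phi_j$-mass of $\Omega_L$. By (3),

$$v_j=(s_j-p_i)\int_{\mathcal V_i}\phi_j+O(1),\qquad |v_j|\le r_j+C,$$

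so $|v_j|\asymp r_j$. Equation (9) gives $b_j\ge2|v_j|$, and (10) with $x=s_j$ gives $b_j\le C|v_j|$. Thus $b_j\asymp r_j$.

By (3) and (4), $b_j\le Cr_j^2e^{-\delta_j^2/4}$. Since $r_j\le CL$, the bound on $\delta_j$ follows.

The bound $b_j\le Cr_j$ and (4) also give $\int_{\partial\Omega_L}\phi_j\le C/r_j$. Hence $\int_{\partial\mathcal V_i}\phi_j\le C/r_j$, and (6) in $\mathbb R^d$ gives the second estimate in (12). The third follows from the second and (3).

The convex set $\mathcal V_i$ has $\phi_j$-mass tending to one, so it contains balls about $s_j$ of diverging radius. For $h$ as in (5), we obtain $Nh(p_i)\ge\int_{\mathcal V_i}h\phi_j\to\infty$, uniformly in $h$. Apply this to bisectors and to supporting hyperplanes. ∎

**Lemma 5.** *Along a stable sequence, the following hold.*

*(a) Escorted adversaries are at diverging distance from each other and from $\partial\Omega_L$. Each has $\operatorname{tr}T_j\to2$. If exactly one agent stays at bounded distance from $s_j$, that distance tends to zero.*

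*(b) Every agent is a sentinel or stays at bounded distance from an escorted adversary.*

*(c) Every sentinel $p_i$ satisfies*

$$\sum_{j:\,i(j)=i}(s_j-p_i)\to0,\qquad \max_{j:\,i(j)=i}r_j\ge aL/4\ \text{ eventually}. \tag{13}$$

*Proof.* We have

$$\int_{\mathcal V_i}(1+\sqrt D)\phi_j\to0 \tag{14}$$

in two cases. The first is when $s_j$ is pinned and $i\ne i(j)$, by (12). The second is when $s_j$ is escorted and $|s_j-p_i|\to\infty$, because then $\operatorname{dist}(s_j,\mathcal V_i)\to\infty$. Since $m_i\ge c$, this proves (b).

Fix an escorted adversary, say $s_1$. Let $\mathcal I$ and $\mathcal J$ index the agents and adversaries at bounded distance from it. We take limits in coordinates centered at $s_1$.

Suppose that $\mathcal I$ contains a sentinel. By Lemma 4, it contains no other agent, and the boundary recedes to infinity. So $U$ tends to $U^\infty=d+|\cdot-p|^2$, where $p$ is the limit of that agent. The adversaries in $\mathcal J$ are critical points of $U$, and hence tend to $p$.

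Suppose instead that $\mathcal I$ contains no sentinel. Summing the centroid equations over $\mathcal I$ and using (14) gives $\sum_{j\in\mathcal J}v_j\to0$. Summing (10) with $x=s_1$ then gives $b_j\to0$ for $j\in\mathcal J$. By Lemma 3, $D\ge c$ on $\partial\Omega_L$, so $\int_{\partial\Omega_L}\phi_j\to0$. Now (6) in $\mathbb R^d$ shows that $\int_{\Omega_L}\phi_j\to1$, so the boundary again recedes. By (14) and Lemma 3, the group converges to an equilibrium in $\mathbb R^d$ with distinct agents. Proposition 1 applies to it.

In both cases, $U\to U^\infty$ in $C^2_{\rm loc}$ by dominated convergence. The adversaries in $\mathcal J$ have a common limit $s$, with $\nabla^2U^\infty(s)\succ0$ and $\Delta U^\infty(s)=2U^\infty(s)$. In particular, $\operatorname{tr}T_j\to2$.

The function $U$ is eventually strictly convex on a fixed ball about $s$. Its critical points $s_j$, $j\in\mathcal J$, therefore coincide *exactly*. Suppose there are two, and displace them by $e$ and $-e$, where $e$ is an eigenvector of $T_1$. Their columns in $B$ are equal, so this displacement is an eigenvector of $J$ with a positive eigenvalue. This contradicts stability, so $\mathcal J=\{1\}$. If $\mathcal I$ is a singleton, then $U^\infty=d+|\cdot-p|^2$ and $s=p$. This proves (a).

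The first part of (c) is the centroid equation of $p_i$, by (12), (14) and (a). If the second part failed, summing (10) with $x=p_i$ would give $\sum_{i(j)=i}b_j\to0$. This contradicts $b_j\asymp r_j$. ∎

### 4.2 The Population Bound

**Theorem 1.** *Fix $\Omega$, $M$, $N$ and $\varepsilon>0$. There are $R,\sigma_0>0$ such that, for all $\sigma<\sigma_0$ and all $\gamma\ge\varepsilon$, every stable equilibrium of (1) has the following properties.*

*(i) Each interior adversary is within $R\sigma$ of an agent, and no two of them share a nearest agent. In particular, at most $M$ adversaries are interior.*

*(ii) If $\gamma\le2/d-\varepsilon$, no adversary is interior.*

*(iii) If $N>M$ or $\gamma\le2/d-\varepsilon$, then $\mathcal H\ge a^2/17$.*

*Proof.* If the theorem failed, counterexamples with $R\to\infty$ and $\sigma\to0$ would form a stable sequence. Along it, interior adversaries are escorted by Lemma 4. So Lemma 5(a) gives (i).

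Now let $\gamma\le2/d-\varepsilon$, and suppose that $n\ge1$ adversaries are escorted. By Lemma 5(a), $n\le M$. The matrix $K$ is bounded, since it is positive semidefinite with bounded trace. The matrices $B$ and $T$ are bounded by (3) and Lemma 3. We may therefore assume that $J$ and $\gamma$ converge. The limit of $J$ has no eigenvalue with positive real part.

Let $s_j$ be pinned. By (12) and the Cauchy–Schwarz inequality, the integral defining $B_{ij}$ is $o(r_j)$ for $i\ne i(j)$, and $I+o(r_j)$ for $i=i(j)$. Since $U_j\ge cr_j^2$, we get $B_{ij}\to0$ for every $i$. The pinned adversaries thus decouple in the limit.

Apply Lemma 1(a) to the remaining block, with $k=dM$ and $l=dn$. It gives

$$2n\le dn\lim\gamma,$$

a contradiction. So no adversary is escorted, which gives (ii).

Under either hypothesis of (iii), some adversary is pinned. By (12) and (13), $H\ge(1-o(1))a^2L^2/16$. ∎

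**Remark 1.** The exception for the boundary layer is necessary. Let $\Omega=-\Omega$, $M=1$ and $p_1=0$. For even $N$, put half of the adversaries at a maximizer $s$ of $U$ and half at $-s$. This is a Nash equilibrium with $J+J^\top\preceq0$, so it is stable at every gain.

### 4.3 Sharpness and Ball Packings

Let $N=M$. The packing radius of $S\in\Omega^M$ is

$$\rho(S)=\min\Big\{\min_{j\ne k}\tfrac12|s_j-s_k|,\ \min_j\operatorname{dist}(s_j,\partial\Omega)\Big\}.$$

Call a compact set $G\subset\Omega^M$ *isolating* if $\min_G\rho>0$ and $\rho_G:=\max_G\rho>\max_{\partial G}\rho$. One example is a small closed ball about a strict local maximizer of $\rho$. Another, available in every workspace, is $\{\rho\ge\rho_*/2\}$, where $\rho_*=\max\rho$.

**Theorem 2.** *Let $N=M$, let $G$ be isolating, and let $\varepsilon>0$. There are $\sigma_0>0$ and a fixed neighborhood $\mathcal O$ of $\{(S,S):S\in G,\ \rho(S)=\rho_G\}$ such that the following hold for all $\sigma<\sigma_0$ and $\gamma\ge2/d+\varepsilon$.*

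*(i) There is a stable equilibrium $(P_\sigma,S_\sigma)$, independent of $\gamma$, with $S_\sigma\in G$ and all $M$ adversaries interior. As $\sigma\to0$, we have $\rho(S_\sigma)\to\rho_G$ and $|P_\sigma-S_\sigma|=o(\sigma)$.*

*(ii) Every trajectory starting in $\mathcal O$ keeps $S(t)\in G$, approaches the set of equilibria, and has $\lim_{t\to\infty}\mathcal H<Md\sigma^2$. If $\Omega$ is semialgebraic, for instance a polytope or a ball, the trajectory converges to a single equilibrium.*

*Proof.* **Reduction.** Write $\varrho(S)=L\rho(S/L)$ and

$$\mathcal R=\Big\{(P,S):S\in LG,\ |P-S|\le\tfrac14L\min_G\rho\Big\}.$$

On $\mathcal R$, the cell $\mathcal V_j$ contains the ball $B(s_j,\varrho(S)-|P-S|)$. Put $H_0=Md+|P-S|^2$. Then

$$H_0-H=\sum_j\int_{\mathbb R^d}\big(|q-p_j|^2-D\,\mathbf 1_{\Omega_L}\big)\phi_j, \tag{15}$$

and the $j$th integrand is nonnegative and vanishes on that ball. By the formulas in the Appendix, $H-H_0$ and its first two derivatives are $O(e^{-cL^2})$ on $\mathcal R$. Also, $m_i=1+o(1)$ and $U_j\ge d-o(1)$.

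Consequently, $H(\cdot,S)$ is strongly convex on its section of $\mathcal R$. Its minimizer $P^*(S)$ is $C^1$, with $P^*(S)=S+o(1)$ and derivative $I+o(1)$. Define

$$E(S)=Md-H(P^*(S),S),\qquad W=H(P,S)-H(P^*(S),S),\qquad w=P-P^*(S).$$

We claim that, uniformly on $LG$,

$$E=e^{-\varrho^2/2+o(L^2)},\qquad |\nabla E|\le e^{-\varrho^2/2+o(L^2)}. \tag{16}$$

At $P=P^*(S)$ we have $E\le H_0-H$ and $\nabla E=(\nabla_P+\nabla_S)(H_0-H)$. Up to powers of $L$, both are bounded by Gaussian tails beyond radius $\varrho-1$. This gives the upper bounds.

For the lower bound, use $E\ge Md-H(S,S)$. Choose $s_j$ together with a bisector or supporting hyperplane at distance $\varrho$ from it. At $P=S$, the $j$th integrand in (15) is at least one on the half-space that begins one unit beyond this hyperplane. This proves (16).

**Lyapunov function.** Uniformly on $\mathcal R$ as $L\to\infty$,

$$W=(1+o(1))|w|^2,\qquad \nabla_PW=2w+o(1)|w|,\qquad \nabla_SW=-2w+o(1)|w|.$$

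Since $H=Md+W-E$, the function $V=W+E$ satisfies

$$\dot V=-\gamma\sum_i\frac{|\nabla_{p_i}W|^2}{2m_i}+\sum_j\frac{|\nabla_{s_j}W|^2-|\nabla_{s_j}E|^2}{U_j}\le-\varepsilon|w|^2-\sum_j\frac{|\nabla_{s_j}E|^2}{U_j}. \tag{17}$$

Indeed, the terms involving $W$ are at most $-\big(2\gamma(1-o(1))-4/d-o(1)\big)|w|^2$. The same estimates give

$$|\dot S|\le\big(\tfrac2d+o(1)\big)|w|+C|\nabla E|,\qquad \frac d{dt}|w|\le-\frac\varepsilon2|w|+C|\nabla E|. \tag{18}$$

**Proof of (i).** Let $\hat S$ minimize $E$ on $LG$. By (16), $\varrho(\hat S)/L\to\rho_G$, so $\hat S$ is an interior point of $LG$. Thus $(P^*(\hat S),\hat S)$ is an equilibrium, and $\nabla^2E(\hat S)\succeq0$.

In (2), replace $E$ by $E+\tau|S-\hat S|^2$ with $\tau>0$, keeping the weights $m_i$ and $U_j$. Inequality (17) holds with the modified $E$. Near the equilibrium, both $V-\min V$ and $-\dot V$ are now comparable to the squared distance from it. So the equilibrium is exponentially stable, and the modified Jacobian is Hurwitz. Letting $\tau\to0$ proves stability.

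**Proof of (ii).** Choose $\max_{\partial G}\rho<\rho_1<\rho_2<\rho_G$. Start within $\eta L$ of $(LS^*,LS^*)$, where $S^*$ maximizes $\rho$ on $G$. As long as the trajectory is in $\mathcal R$ and $t\le L^3$, (18) gives

$$|w(t)|\le C\eta Le^{-\varepsilon t/2}+Ce^{-cL^2},\qquad |S(t)-S(0)|\le C\eta L .$$

For a small fixed $\eta$, the trajectory therefore stays inside $\mathcal R$, with $\varrho\ge\rho_2L$, until time $L^3$. By (16) and (18), at that time $V<e^{-\rho_1^2L^2/2}$.

On $\partial\mathcal R$, the function $V$ exceeds this value. So the trajectory never leaves $\mathcal R$. By LaSalle's principle, it approaches $\{w=0,\ \nabla E=0\}$, which consists of equilibria. Moreover, $H\to Md-\lim V<Md$.

Suppose that $\Omega$ is semialgebraic. Parameter integrals of bounded globally subanalytic functions are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [16]. All our variables range over bounded sets, so $H$, $P^*$ and $V$ are definable. Let $V_\infty=\lim V$. Kurdyka's inequality [17] supplies a bounded increasing function $\psi$ with $\psi'(V-V_\infty)|\nabla V|\ge1$ whenever $V-V_\infty$ is small and positive. By (17), $-\dot V\ge\kappa|\nabla V|\,|(\dot P,\dot S)|$ for some $\kappa=\kappa(L,\gamma)>0$. Integrating $\frac d{dt}\psi(V-V_\infty)$ shows that the trajectory has finite length. ∎

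**Corollary 1.** *For $N=M$, as $\sigma\to0$,*

$$\max_S\min_P\mathcal H=Md\sigma^2-\exp\Big(-\frac{\rho_*^2+o(1)}{2\sigma^2}\Big).$$

*The maximin strategies satisfy $\rho(S)\to\rho_*$. For fixed $\varepsilon>0$ and small $\sigma$, each of them, with a best response, is a stable equilibrium for all $\gamma\ge2/d+\varepsilon$.*

*Proof.* Take $G=\{\rho\ge\rho_*/2\}$. If $S\in LG$ and $H(P,S)\le Md$, then (3) bounds every $r_j$. After relabeling the agents, $(P,S)\in\mathcal R$. Hence $\min_PH=Md-E$ on $LG$.

For $S\notin LG$, we claim that $Md-\min_PH\ge e^{-\rho_*^2L^2/8-o(L^2)}$. The half-space argument at $P=S$ proves this if $\varrho\ge1/2$, or if some $\delta_j\le1$. Otherwise, two adversaries are less than one unit apart. Place their two agents on a line through them, at distance $1/2$ on either side of their midpoint. Each of these adversaries contributes at most $d+\frac12-\sqrt{2/\pi}<d-\frac14$. Placing the other agents at the other adversaries proves the claim.

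By (16), the maximin strategies are therefore the minimizers of $E$ on $LG$. The proof of Theorem 2(i) applies to each of them. ∎

**Remark 2.** The constant $2/d$ is visible in a single pair in $\mathbb R^d$. There, $y=p-s$ obeys $\dot y=-\big(\gamma-2/(d+|y|^2)\big)y$. For $\gamma<2/d$ and $y(0)\ne0$, the pair settles into a straight chase. In the plane the constant is $1$. This is consistent with the three-against-three simulation in [1], which oscillates at $\gamma=1$ and converges at $\gamma=3$.

## 5 Nash Equilibria and Nonconvergence

### 5.1 Intervals and Smooth Planar Workspaces

In low dimension, the geometry restricts the boundary equilibria that Theorem 1 allows.

**Lemma 6.** *Let $d=2$, and let $\partial\Omega$ be $C^2$ with positive curvature. A stable sequence has at most one sentinel $p$, and $\operatorname{dist}(p,\partial\Omega_L)\ge cL$. If $s_j$ is pinned and $x_j$ is its nearest boundary point, then*

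$$b_j\,\nu(x_j)=2(s_j-p)+O(1),\qquad \delta_j=\sqrt{2\log L}+o(1). \tag{19}$$

*Proof.* Let $p$ be any sentinel. By Lemma 4 and (13), $\lim p/L$ is an average of boundary points that are not all equal. By strict convexity, it is an interior point. So the pinned adversaries of $p$ have $b_j\asymp r_j\asymp L$.

On $\partial\Omega_L$ we have $|(q-x_j)\cdot\nu(x_j)|\le C|q-x_j|^2/L$. Hence, uniformly there,

$$|q-s_j|^2=\delta_j^2+(1+o(1))|q-x_j|^2 .$$

It follows that $b_j\asymp L^2e^{-\delta_j^2/2}$ and $\int_{\partial\Omega_L}|q-x_j|D\phi_j\le Cb_j$. Since $\nu$ is $(C/L)$-Lipschitz, (9) and (12) give (19).

Suppose that $p$ and $p'$ are both sentinels. Then $\ell=|p-p'|\to\infty$. Their bisector cuts $\partial\Omega_L$ into two arcs. Along one of them, say the arc on the side of $p$, the normal turns by at most $\pi$. Let $e$ be the unit vector bisecting this range of normals. Let $h$ be the signed distance to the bisector, with $h(p)=\ell/2$, and let $h_\pm$ be its positive and negative parts. Then

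$$\nu(x)\cdot e\ge\frac{c\,h_+(x)-C\,h_-(x)}L\qquad(x\in\partial\Omega_L). \tag{20}$$

On the chosen arc, this follows from the lower curvature bound. Off the arc, $x$ is within $C|h(x)|$ of an endpoint, because $\Omega_L$ contains a disc of radius $cL$ centered on the bisector. At the endpoints $\nu\cdot e\ge0$, so the Lipschitz bound on $\nu$ gives (20).

Let $j$ range over the pinned adversaries of $p$. The numbers $h(s_j)$ are nonnegative, and by (13) their mean is $\ell/2+o(1)$. So (19) gives $\nabla h\cdot\nu(x_j)=O(\ell/L)$. Since $x_j=s_j+\delta_j\nu(x_j)$, we get $h(x_j)=h(s_j)+o(\ell)$. Then (20) yields

$$\sum_jb_j\,\nu(x_j)\cdot e\ge c\ell-o(\ell)\to\infty .$$

But this sum is bounded, by (13) and (19). ∎

**Theorem 3.** *Let $\Omega$ be an interval, or a planar convex body with $C^2$ boundary of positive curvature. Let $M\ge2$, $N\ge1$ and $0<\varepsilon\le1/d$. For all sufficiently small $\sigma$:*

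*(i) there is no stable equilibrium for $\varepsilon\le\gamma\le2/d-\varepsilon$;*

*(ii) there is no local Nash equilibrium;*

*(iii) on an interval with $N>M$, there is no stable equilibrium for any $\gamma\ge\varepsilon$.*

*In cases (i) and (iii), almost every trajectory fails to converge. If $N=M$, then*

$$\lim_{\sigma\to0}\ \inf\{\gamma\ge\varepsilon:\ \text{(1) has a stable equilibrium}\}=2/d .$$

*Proof.* Consider a stable sequence on an interval. By (13), a sentinel would have pinned adversaries at both ends, all with $r_j\ge cL$. Its cell contains them. Any other agent would then be within $3\sqrt{\log L}$ of one of them, which is impossible. So there is no sentinel, and every adversary is escorted. Lemma 5(a) gives $N\le M$, which proves (iii).

In either dimension, at least one agent is not a sentinel. By Lemma 5(b), some adversary is escorted. The proof of Theorem 1 excludes this when $\gamma\le2/d-\varepsilon$. This proves (i).

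At a local Nash equilibrium the agents are distinct, since separating two coincident agents lowers $H$. Each player is at its centroid, since moving toward it would otherwise be an improvement. The configuration is thus an equilibrium in $\mathcal X$, with $A\preceq0$ and $T\preceq0$. Then $J+J^\top\preceq0$, so it is stable for $\gamma=1/d$. This contradicts (i).

The remaining claims follow from Lemma 2 and Theorem 2, with arbitrarily small margins. ∎

### 5.2 A Planar Game That High Gain Cannot Stabilize

**Theorem 4.** *Let $\Omega$ be a disc, $M=2$, $N=4$ and $\varepsilon>0$. There is $\sigma_0>0$ such that, for all $\sigma<\sigma_0$ and all $\gamma\ge\varepsilon$, system (1) has no stable equilibrium, and almost every trajectory fails to converge.*

*Proof.* Take the unit disc and suppose that a stable sequence exists. At most two adversaries are escorted. By Lemma 6 there is exactly one sentinel $p$, with cell $\mathcal V$. By Lemma 5 the other agent $p'$, with cell $\mathcal V'$, has an adversary $s_4$ with $s_4-p'\to0$. Either $s_1,s_2,s_3$ are all pinned, or two are pinned and the third is at distance $o(1)$ from $p$.

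Put $\ell=|p'-p|\to\infty$, $e=(p'-p)/\ell$, $z=\lim p/L$ and $z'=\lim p'/L$. For pinned $s_j$, put $\xi_j=\lim s_j/L$. Then $|z|<1=|\xi_j|$.

**Step 1: the points $\xi_j$ lie on one diameter.** In a disc, (19) places $p$ within $O(1)$ of each line $\mathbb Rs_j$ with $s_j$ pinned. If the $\xi_j$ are not on one diameter, then $p=O(1)$, and (13) requires three pinned adversaries.

Let $\delta=\sqrt{2\log L}$. The three vectors $s_j-p$ have lengths $L-\delta+O(1)$ and sum $o(1)$. Their mutual angles are therefore $2\pi/3+O(1/L)$. So one of them has $e\cdot(s_j-p)\ge(L-\delta)/2-O(1)$. Since $\ell\le L+O(1)$, this $s_j$ is within $\delta/2+O(1)$ of the bisector. By (19), the nearest unit segment of the bisector lies inside the disc. Hence $\int_F\phi_j\ge L^{-1/4-o(1)}$, contradicting (12).

**Step 2: pinned adversaries are at distance at least $cL$ from $\mathcal V'$.** For each $j\le4$, let $Y_j$ be the cell not containing $s_j$. Let $y_j\in F$ be its point nearest to $s_j$, and let $\mu_j=\int_{Y_j}\phi_j$. Each cell is convex, contains a unit disc, and has diameter at most $2L$. So

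$$\mu_j=\exp\big(-\tfrac12|s_j-y_j|^2+o(L^2)\big).$$

On $Y_j$ we have $(q-y_j)\cdot(q-s_j)\ge|q-y_j|^2$. The divergence theorem for $(q-y_j)\phi_j$ therefore gives $\int_{Y_j}|q-y_j|^2\phi_j\le2\mu_j$. Combining the equations (9) for $p'$ and $s_4$, we obtain

$$\frac12\int_{\partial\Omega_L}D\phi_4\,\nu=\mu_4\big(y_4-p+O(1)\big)+\sum_{j\le3}\mu_j\big(p'-y_j+O(1)\big). \tag{21}$$

Suppose that $s_1$ is pinned and $|s_1-y_1|=o(L)$. The $e$-component of the right side is $(\ell/2+O(1))\sum_j\mu_j\ge e^{-o(L^2)}$. By (4), the left side can be this large only if $|z'|=1$. Its direction then tends to $z'$.

The point $\xi_1$ is equidistant from $z$ and $z'$. The point $-\xi_1$ is not, because $z$ lies between $\pm\xi_1$ and $z\ne z'$. So all terms on the right of (21), except those of pinned adversaries with $\xi_j=\xi_1$, are $O(e^{-cL^2})$. The remaining terms have $y_j/L\to\xi_1$. Hence $z'-\xi_1$ is parallel to $z'$, and $\xi_1=\pm z'$. This contradicts $|z'-\xi_1|=|z-\xi_1|\in(0,2)$.

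**Step 3: the Hessian has too many positive eigenvalues.** Let

$$f(p,s)=\int_{\Omega_L}|q-p|^2\phi(q-s)\,dq.$$

By Step 2, the first and second derivatives of $H$ agree up to $o(1)$ with those of $\sum_{j\le3}f(p,s_j)+f(p',s_4)$. Let $u,u'$ be displacements of $p,p'$.

Suppose that $s_3-p\to0$, and displace $s_3$ by $v$. The Hessian tends to the form $4|u|^2+2|u-v|^2+2|u'|^2$, which is positive definite in dimension six.

Otherwise, Step 1 and (13) allow us to assume $\xi_1=\xi_2=-\xi_3$. Then $z=\xi_1/3$. By rotational symmetry,

$$f(p,s)=f_0(|p|,|s|)-2g(|s|)\,p\cdot s,$$

where $g(|s|)s=\int_{\Omega_L}q\,\phi(q-s)\,dq$. For pinned $s_j$, we have $g(|s_j|)\to1$.

Move $s_1$ and $s_2$ along circles about the origin, with signed speeds $\omega$ and $-\omega$. Since $\nabla H=0$, the Hessian may be evaluated along these curves. Each of the two adversaries contributes $2g\omega^2\,p\cdot s_j/|s_j|^2\to\frac23\omega^2$, and their cross terms with $u$ cancel in the limit. The limiting form is $6|u|^2+2|u'|^2+\frac43\omega^2$, which is positive definite in dimension five.

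Both cases contradict Lemma 1(b), since $dM=4$. Lemma 2 completes the proof. ∎

## 6 Conclusion

When the risk is concentrated and the gain ratio is bounded away from zero, stability of the coverage game has two separate requirements. Every adversary held at rest in the interior needs an agent of its own, and the gain ratio must be at least $2/d-o(1)$. For equal populations this threshold is sharp in every convex workspace, and the maximin configurations approach densest ball packings. When the adversaries are more numerous, arbitrarily high gain can fail, even in a disc. The sharp threshold for $N<M$, explicit bounds on $\sigma_0$, and the long-time behavior of the nonconvergent trajectories are not determined here.

## Appendix: Derivatives of the Game Payoff

Under displacements $u_i$ of the agents, the face $F_{ik}$ moves outward from $\mathcal V_i$ with normal velocity $\theta_{ik}/|p_i-p_k|$, where

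$$\theta_{ik}(q)=(q-p_i)\cdot u_i-(q-p_k)\cdot u_k .$$

The first derivatives are $\nabla_{p_i}H=-2\int_{\mathcal V_i}(q-p_i)\bar\phi$ and $\nabla_{s_j}H=\int_{\Omega_L}D\,(q-s_j)\phi_j$. They give (2). Differentiating once more,

$$H_{pp}[u,u]=2\sum_im_i|u_i|^2-2\sum_{i<k}\frac1{|p_i-p_k|}\int_{F_{ik}}\theta_{ik}^2\,\bar\phi,$$

$$H_{p_is_j}=-2\int_{\mathcal V_i}(q-p_i)(q-s_j)^\top\phi_j,$$

$$H_{s_js_j}=\int_{\Omega_L}D\,\big((q-s_j)(q-s_j)^\top-I\big)\phi_j,$$

and $H_{s_js_k}=0$ for $j\ne k$.

On $\mathcal X$, the bisectors of $p_i$ with the other agents are distinct hyperplanes, and each meets the interior of the workspace. The face integrals are therefore continuous. So $H$ is $C^2$ and the vector field is $C^1$; compare [18].

Let $Q$ be block diagonal, with blocks $\frac{\gamma}{2m_i}I$ and $\frac1{U_j}I$. At an equilibrium, the Jacobian of (2) is $Q\operatorname{diag}(-I,I)\nabla^2H$. It is similar to

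$$J=\operatorname{diag}(-I,I)\,Q^{1/2}\,\nabla^2H\,Q^{1/2}.$$

Substituting the second derivatives gives (7) and (8), with $K\succeq0$ and $T\succeq-I$.
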